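# The exact order of the regularized regression learning rate for radial kernels with monotone spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case expected error of the optimally tuned, clipped least-square regularized algorithm for every radial kernel with a nonincreasing spectral density. The outputs are bounded, the marginal distribution is arbitrary on a compact set containing a cube, and the regression function lies in a ball of $C^r\cap H^r$. The rate is an explicit expression in the spectral density. The constants do not depend on the kernel, the sample size or the index $q\ge1$ of the penalty, and the lower bound holds for all regularization parameters simultaneously. For this family of kernels we deduce a necessary and sufficient condition for minimax optimality. Gaussians and inverse multiquadrics of fixed width satisfy it for every $r>0$. A spectral bound $\exp(-ct^\gamma)$ guarantees it exactly when $\gamma>1$. Some infinitely smooth kernels have at best a logarithmic rate along a sequence of sample sizes.

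**Keywords:** learning theory; regularized scheme; radial kernel; rate of convergence; lower bound

**AMS Subject Classifications:** 68T05; 62G08; 41A25

## 1. Introduction

This paper concerns the algorithm

$$f_{\mathbf z,q,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad q\ge1,\ \lambda>0. \tag{1}$$

Our aim is to compute its best learning rate directly from the kernel $K$, and so to decide which kernels make it optimal.

In 2007, Caponnetto and De Vito [4] obtained optimal rates for $q=2$ from the eigenvalues of the integral operator. In 2009, Steinwart *et al.* [18] treated all $q\ge1$ under an eigenvalue condition and a sup-norm interpolation inequality. These eigenvalues depend on the unknown marginal distribution and are hard to compute. In 2011, Zhang *et al.* [27] therefore sought matching bounds that avoid them. Their upper bound assumes polylogarithmic metric entropy of the unit ball of $\mathcal H_K$ and polynomial decay of the regularization error. Their lower bound concerns classes with polynomially decaying entropy numbers. A class that satisfies the first hypotheses uniformly has polylogarithmic metric entropy, since it lies within $\varepsilon$ of a ball of radius polynomial in $1/\varepsilon$. Thus the two bounds refer to different classes.

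For functions of smoothness $r$ in $d$ variables the minimax rate is $m^{-2r/(2r+d)}$ [19,21]. Sobolev kernels of sufficient order attain it for regular marginals [6,10,18,26]. Gaussians of shrinking width attain it up to small powers or logarithms [5,9]. For Gaussians of fixed width, optimality was obtained by Lin and Brown [15] in the periodic white noise model, and by Lin and Reimherr [14] under assumptions on the eigenfunctions. Talwai and Simchi-Levi [20] use the Fourier transform of a radial kernel as a capacity measure, with decay of polynomial type and further eigenfunction assumptions. Lower bounds specific to the algorithm appear in [13] and in the work of Sanz-Alonso [17], who determines the oracle risk of periodic Matérn regression on quasi-uniform designs.

Here we treat every radial kernel whose spectral density $w(|\xi|)$ is nonincreasing, with no other regularity of $w$. For $j\in\mathbb N=\{1,2,\dots\}$ put

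$$a_j=\sup_{0<t\le j}\Big(\frac tj\Big)^{j+d}w(t),\qquad b_j=a_j+j^{-d}\int_{|\xi|>j}w(|\xi|)\,d\xi, \tag{2}$$

and let

$$R_m=\sup_{j,k\in\mathbb N}\ \min\Big\{\frac{k^d}m,\ \ j^{-2r},\ \ j^{-2r}\frac{b_k}{a_j}\Big\}. \tag{3}$$

Let $\mathcal P_r$ consist of the distributions with $|y|\le1$, an arbitrary marginal on a compact set $X\supset[0,3]^d$, and regression function $f_\rho$ in the unit ball of $C^r\cap H^r$. Let $\pi_1$ denote clipping to $[-1,1]$. Theorems 1 and 2 give, for all $m\ge1$ and $q\ge1$,

$$cR_m\le\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P_r}\mathbf E\int_X\big(\pi_1(f_{\mathbf z,q,\lambda})-f_\rho\big)^2d\rho_X\le CR_m, \tag{4}$$

where $c,C>0$ depend only on $d$, $r$ and $X$. In particular, the kernel may vary with $m$. The lower bound persists if $q$ and $\lambda$ are chosen with knowledge of both the sample and $\rho$. To our knowledge, neither a formula of this generality nor the resulting characterization of the optimal kernels was known.

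Section 2 fixes the setting. Section 3 estimates the regularization error. Sections 4 and 5 prove the upper and lower bounds. Section 6 identifies the optimal kernels, and Section 7 concludes.

## 2. The regularized learning problem

Let $X\subset\mathbb R^d$ be compact and contain $[0,3]^d$. Any compact set with nonempty interior has this property after a choice of origin and unit of length. Fix an integer $\ell$ with $|x|\le\ell$ on $X$.

The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y\mid x)$. We write

$$\|f\|_\rho^2=\int_Xf^2d\rho_X,\qquad \|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2,$$

and $\pi_1(f)=\max\{-1,\min\{1,f\}\}$. The norms $\|\cdot\|_p$ are Lebesgue norms on $\mathbb R^d$, and $B_t=\{\xi:|\xi|\le t\}$.

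**Definition 1.** A kernel is *admissible* if

$$K(x,x')=\int_{\mathbb R^d}w(|\xi|)e^{i\xi\cdot(x-x')}d\xi,$$

where $w:(0,\infty)\to[0,\infty)$ is nonincreasing and $0<\int w(|\xi|)\,d\xi<\infty$.

Every scale mixture of Gaussians is admissible. This includes the Matérn kernels and the inverse multiquadrics $(1+|x-x'|^2)^{-\beta}$, $\beta>0$.

We normalize the Fourier transform by $g(x)=\int\hat g(\xi)e^{i\xi\cdot x}d\xi$, so that $\|g\|_2^2=(2\pi)^d\|\hat g\|_2^2$. The space $\mathcal H_K$ consists of the restrictions to $X$ of real functions $g$ with $\int|\hat g|^2/w<\infty$, where $0/0=0$. The number $\|g\|_K^2$ is the minimum of this integral over all extensions, and the minimal extension depends linearly on $g$ (see [24, Chapter 10]).

**Definition 2.** For $r>0$ let $\|f\|_{(r)}=\|f\|_{C^r(\mathbb R^d)}+\|f\|_{H^r(\mathbb R^d)}$. Here $H^r$ is the $L_2$ Sobolev space. The space $C^r$ consists of the functions with bounded derivatives up to order $\lceil r\rceil-1$, the highest of which are Hölder continuous with exponent $r-\lceil r\rceil+1$. The class $\mathcal P_r$ consists of all $\rho$ for which $f_\rho$ is the restriction of a function with $\|f\|_{(r)}\le1$.

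This smoothness class is used in [23]. For integer $r$, a cut-off shows that the $H^r$ condition affects only the radius of the ball. Remark 1 deals with the full Hölder ball for other $r$.

From now on $K$ is admissible. In Sections 2–5, all constants depend only on $d$, $r$ and $X$.

Since $t^dw(t)$ is bounded and $a_j=\sup_{t>0}\min\{1,t/j\}^{j+d}w(t)$, both sequences in (2) are finite, positive and nonincreasing. Also $w(j)\le a_j\le b_j$. Put

$$\mathcal A(\tau)=\sup_{j\in\mathbb N}j^{-2r}\min\{1,\tau/a_j\},\qquad\tau>0.$$

By monotonicity,

$$R_m=\sup_k\min\{k^d/m,\mathcal A(b_k)\}\le\inf_k\max\{k^d/m,\mathcal A(b_k)\}. \tag{5}$$

Taking $j=k=1$ and $j=k=\lceil m^{1/(2r+d)}\rceil$ in (3) gives

$$\max\{m^{-1},\,4^{-r}m^{-2r/(2r+d)}\}\le R_m\le1. \tag{6}$$

## 3. Estimating the regularization error

A function with frequencies in $B_n$ has squared $\mathcal H_K$-norm at most $1/w(n)$ times its squared $L_2$-norm. This bound is wasteful when $w(n)$ is very small, because on a bounded set high frequencies can be imitated by lower ones. The following lemma gives the cost of doing so.

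**Lemma 1.** *There is an integer $L\ge20$, depending only on $d$ and $\ell$, with the following property. Let $n\in\mathbb N$ satisfy $w(n)<a_{2Ln}$, and let $F\in L_2(\mathbb R^d)$ be real with $\hat F$ supported in $B_n$. Then there is an entire function $G$, real on $\mathbb R^d$ and depending linearly on $F$, such that*

$$\|G\|_K^2\le\frac{e^{-Ln}\|F\|_2^2}{a_{2Ln}},\qquad |F(\zeta)-G(\zeta)|\le e^{-Ln}\|F\|_2\quad(\zeta\in\mathbb C^d,\ |\zeta|\le\ell+2).$$

*Proof.* There is $C_0=C_0(d)\ge1$ such that every polynomial $p$ of degree less than $N$ satisfies

$$\|p\|_{L_2(B_n)}\le C_0^N(n/t)^{N+d/2}\|p\|_{L_2(B_t)},\qquad0<t\le n. \tag{7}$$

To see this, scale to $t=1$ and expand $p$ in the orthonormal tensor Legendre basis of $[-d^{-1/2},d^{-1/2}]^d\subset B_1$. At most $N^d$ basis functions occur. The Legendre polynomial of degree $l$ is bounded at $u\in\mathbb R$ by $(2\max\{1,|u|\})^l$. Hence each of these basis functions is bounded on $B_s$, $s\ge1$, by $(N\sqrt d)^{d/2}(2\sqrt d\,s)^N$. The Cauchy–Schwarz inequality gives (7).

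Let $N=Ln$ and $j=2N$. The values $t\ge n$ contribute at most $w(n)<a_j$ to the supremum in (2). So there is $t<n$ with $(t/j)^{j+d}w(t)\ge a_j/2$.

Let $\hat G$ vanish outside $B_t$ and equal on $B_t$ the unique polynomial of degree less than $N$ for which

$$\int\hat Gp=\int\hat Fp\qquad\text{for all polynomials }p\text{ of degree less than }N.$$

Uniqueness gives $\hat G(-\xi)=\overline{\hat G(\xi)}$, so $G$ is real on $\mathbb R^d$. Testing against the conjugate polynomial and using (7), we get

$$\|\hat G\|_2\le C_0^N(n/t)^{N+d/2}\|F\|_2.$$

Therefore

$$\|G\|_K^2\le\frac{\|\hat G\|_2^2}{w(t)}\le2C_0^{2N}\Big(\frac nj\Big)^{j+d}\frac{\|F\|_2^2}{a_j}\le\Big(\frac{C_0}{2L}\Big)^{2N}\frac{\|F\|_2^2}{a_j}.$$

The functions $F$ and $G$ have the same Taylor coefficients of order less than $N$ at the origin. Put $\ell'=\ell+2$. Since $|e^u-\sum_{l<N}u^l/l!|\le e^{|u|}(e|u|/N)^N$, we have for $|\zeta|\le\ell'$

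$$|F(\zeta)-G(\zeta)|\le e^{\ell'n}\Big(\frac{e\ell'}N\Big)^N\big(n^N\|\hat F\|_1+t^N\|\hat G\|_1\big)\le Cn^{d/2}e^{\ell'n}\Big(\frac{e\ell'C_0}L\Big)^{Ln}\|F\|_2,$$

with $C=C(d)$. Both assertions follow, for all $n$, once $L$ is large. ■

We fix this $L$ and call $n\in\mathbb N$ *regular* if $w(n)\ge a_{2Ln}$.

**Proposition 1.** *If $\|f\|_{(r)}\le1$ and $\tau>0$, there is $g\in\mathcal H_K$ with*

$$\|f-g\|_{C(X)}^2+\tau\|g\|_K^2\le C\mathcal A(\tau).$$

*Proof.* Fix a smooth even function $0\le\varphi\le1$ that equals one on $B_{1/2}$ and is supported in $B_1$. Let $S_n$ be the Fourier multiplier with symbol $\varphi(\xi/n)$. We use the standard estimates

$$\|S_nh\|_{(r)}\le C\|h\|_{(r)},\qquad\|h-S_nh\|_2+\|h-S_nh\|_\infty\le Cn^{-r}\|h\|_{(r)}. \tag{8}$$

Write $\mathcal A=\mathcal A(\tau)$. If $\mathcal A\ge(2L)^{-2r}$, take $g=0$. Otherwise let $n_1$ be the largest integer with $(2Ln_1)^{-2r}>\mathcal A$. Then $n_1^{-2r}\le C\mathcal A$, and the definition of $\mathcal A$ with $j=2Ln$ forces

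$$\tau/a_{2Ln}\le(2Ln)^{2r}\mathcal A,\qquad1\le n\le n_1. \tag{9}$$

Let $n_0$ be the largest integer in $[1,n_1]$ that is not regular. If there is none, put $n_0=0$, $G=0$ and $h=f$. If $n_0\ge1$, apply Lemma 1 with $n=n_0$ to $F=S_{n_0}f$, and put

$$h=f-F+\chi(F-G),$$

where $\chi$ is a fixed smooth function equal to one on $X$ and supported in $B_{\ell+1}$. Cauchy's estimates give $\|\chi(F-G)\|_{(r)}\le Ce^{-n_0}$. By (9), $\tau\|G\|_K^2\le Ce^{-n_0}n_0^{2r}\mathcal A$. In both cases, therefore, $f=G+h$ on $X$ and

$$\tau\|G\|_K^2\le C\mathcal A,\qquad\|h\|_{(r)}\le C,\qquad\|h\|_2+\|h\|_\infty\le C(n_0+1)^{-r}. \tag{10}$$

If $n_0=n_1$, take $g=G$. Otherwise take $g=G+S_{n_1}h$. By (8), $\|f-g\|_{C(X)}^2\le Cn_1^{-2r}\le C\mathcal A$. For $|\xi|\le n_1$, the integer $n=\max\{n_0+1,\lceil|\xi|\rceil\}$ is regular and at most $n_1$, so $w(|\xi|)\ge a_{2Ln}$. By (9) and (10),

$$\tau\|S_{n_1}h\|_K^2\le C\mathcal A\int|\hat h(\xi)|^2(n_0+1+|\xi|)^{2r}d\xi\le C\mathcal A.\qquad■$$

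## 4. The upper bound of the generalization error

For a probability measure $\mu$ on $X$, let $T_\mu=\int K_x\otimes K_x\,d\mu(x)$, where $K_x=K(x,\cdot)$. Its effective dimension is $\mathcal N_\mu(\tau)=\operatorname{tr}T_\mu(T_\mu+\tau I)^{-1}$. Bounding such quantities by approximation in the uniform norm is a known method [2,12,28]. We need the following form of it.

**Lemma 2.** *Let $L_1=6\ell d$. For each $j\in\mathbb N$ there is a linear map $P_j$ from $\mathcal H_K$ to the real polynomials of degree less than $L_1j$ such that*

$$\|g-P_jg\|_{L_2(X)}^2\le C_1a_j\|g\|_K^2,\qquad\|g-P_jg\|_{C(X)}^2\le C_1j^db_j\|g\|_K^2,$$

*where $L_2(X)$ refers to Lebesgue measure. Moreover, $\mathcal N_\mu(b_j)\le Cj^d$ for every $\mu$.*

*Proof.* Split the minimal extension of $g$ as $g_1+g_2$, with $\hat g_1=\hat g\mathbf 1_{B_j}$. Then

$$\|g_2\|_2^2\le(2\pi)^dw(j)\|g\|_K^2,\qquad\|g_2\|_\infty^2\le\|g\|_K^2\int_{|\xi|>j}w(|\xi|)\,d\xi.$$

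Let $N=L_1j$, and let $P_jg$ be the Taylor polynomial of $g_1$ of degree $N-1$ at the origin. For $x\in X$, the Taylor remainder of $e^{i\xi\cdot x}$ is at most $(e\ell|\xi|/N)^N\le2^{-N}(|\xi|/j)^N$. Since $2N\ge j+d$, the Cauchy–Schwarz inequality gives

$$\|g_1-P_jg\|_{C(X)}^2\le4^{-N}|B_j|\,a_j\|g\|_K^2\le Ca_j\|g\|_K^2.$$

This proves the first two bounds.

The null space of $P_j$ is closed and has codimension at most $N^d$. By the uniform bound, an orthonormal basis $(e_l)$ of it satisfies $\sum_le_l(x)^2\le C_1j^db_j$ on $X$. Hence

$$\mathcal N_\mu(b_j)\le N^d+b_j^{-1}\sum_l\int e_l^2\,d\mu\le Cj^d.\qquad■$$

The usual passage from the empirical norm to the clipped population norm uses covering numbers and loses a logarithm [8, Chapter 11]. We avoid this loss with an auxiliary inequality. Its proof combines the leave-one-out argument of [7,16] with a matrix barrier, in the spirit of [1].

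**Lemma 3.** *Let $x_1,\dots,x_m$ be independent with law $\mu$, and let $\tau>0$. Then*

$$\mathbf E\sup_{g\in\mathcal H_K}\Big\{\int\min\{1,g^2\}\,d\mu-8\|g\|_{\mathbf x}^2-8\tau\|g\|_K^2\Big\}\le\frac{4\mathcal N_\mu(\tau)}m.$$

*Proof.* By continuity and monotone convergence, we may restrict $g$ to the span of finitely many vectors of an orthonormal eigenbasis of $T_\mu$. Thus $g(x)=\theta^\top\phi(x)$ and $\|g\|_K=|\theta|$. The matrix $T=\int\phi\phi^\top d\mu$ satisfies $\operatorname{tr}T(T+\tau I)^{-1}\le\mathcal N:=\mathcal N_\mu(\tau)$.

Extend the sample to an infinite independent sequence. Put $\Sigma_n=\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$ and $\psi(u)=u/(1+u)$. The function

$$\Phi(Y)=\frac m2\int\psi(\phi^\top Y\phi)\,d\mu$$

is bounded and concave on the positive definite matrices. Hence

$$\log\det Y+\Phi(Y)-\operatorname{tr}Y(\Sigma_n+m\tau I)$$

is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its unique maximizer $Y_n$ is a symmetric function of $x_1,\dots,x_n$. With $u_n(x)=\phi(x)^\top Y_n\phi(x)$, it satisfies

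$$Y_n^{-1}+\nabla\Phi(Y_n)=\Sigma_n+m\tau I,\qquad\nabla\Phi(Y_n)=\frac m2\int\frac{\phi\phi^\top}{(1+u_n)^2}\,d\mu. \tag{11}$$

For $n=m$ this gives

$$\int_{\{u_m\le1\}}g^2d\mu\le8\|g\|_{\mathbf x}^2+8\tau\|g\|_K^2.$$

So the supremum is at most $\mu\{u_m>1\}\le2\int\psi(u_m)\,d\mu$. Put $e_n=\mathbf E\int\psi(u_n)\,d\mu$. It remains to show that $e_m\le2\mathcal N/m$.

Let $u=u_n(x_{n+1})$ and $u'=u_{n+1}(x_{n+1})$. Subtract (11) for $n$ from (11) for $n+1$, and take the trace against $Y_n-Y_{n+1}$. Concavity of $\Phi$ gives

$$\sum_l(\gamma_l+\gamma_l^{-1}-2)=\operatorname{tr}\big[(Y_{n+1}^{-1}-Y_n^{-1})(Y_n-Y_{n+1})\big]\le u-u',$$

where the $\gamma_l$ are the eigenvalues of $Y_{n+1}^{-1/2}Y_nY_{n+1}^{-1/2}$. If $u>u'$, the largest of them is at least $u/u'>1$. Then $(u-u')^2/(uu')\le u-u'$, that is, $\psi(u)\le u'$. This inequality is trivial if $u\le u'$. By exchangeability,

$$(n+1)e_n\le\mathbf E\sum_{i\le n+1}u_{n+1}(x_i)=\mathbf E\operatorname{tr}Y_{n+1}\Sigma_{n+1}.$$

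By (11), $Y_{n+1}\succeq(\Sigma_{n+1}+m\tau I)^{-1}$ and

$$\begin{aligned}\operatorname{tr}Y_{n+1}\Sigma_{n+1}&=\operatorname{tr}(I-m\tau Y_{n+1})+\frac m2\int\frac{u_{n+1}}{(1+u_{n+1})^2}\,d\mu\\&\le\operatorname{tr}\Sigma_{n+1}(\Sigma_{n+1}+m\tau I)^{-1}+\frac m2\int\psi(u_{n+1})\,d\mu.\end{aligned}$$

The last trace is concave in $\Sigma_{n+1}$. For $n\ge m$, Jensen's inequality bounds its mean by $(n+1)\mathcal N/m$. Thus $e_n\le\mathcal N/m+e_{n+1}/2$ for all $n\ge m$. Since $e_n\le1$, iteration gives $e_m\le2\mathcal N/m$. ■

**Proposition 2.** *Let $\tau,\eta>0$. Suppose that $\mathcal N_\mu(\tau)\le m\eta/64$ for every $\mu$, and that some $g\in\mathcal H_K$ satisfies $\|f_\rho-g\|_{C(X)}^2+\tau\|g\|_K^2\le\eta$. For $q\ge1$ put $\lambda=\eta^{1-q/2}\tau^{q/2}$. Then*

$$\mathbf E\|\pi_1(f_{\mathbf z,q,\lambda})-f_\rho\|_\rho^2\le C\eta+4e^{-m\eta/128}.$$

*Proof.* Write $f_{\mathbf z}=f_{\mathbf z,q,\lambda}$, $h=f_{\mathbf z}-g$ and $\epsilon_i=y_i-f_\rho(x_i)$. Let $\mathbf K$ be the Gram matrix of the inputs, and put $H=\mathbf K(\mathbf K+m\tau I)^{-1}$ and $Z=(\epsilon^\top H\epsilon/m)^{1/2}$. The Cauchy–Schwarz inequality gives

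$$\frac1m\sum_i\epsilon_ih(x_i)\le Z\big(\|h\|_{\mathbf x}^2+\tau\|h\|_K^2\big)^{1/2}.$$

We have $0\preceq H\preceq I$. The hypothesis applied to the empirical measure gives $\operatorname{tr}H\le m\eta/64$.

Given the inputs, the $\epsilon_i$ are independent and centred, and each lies in an interval of length two. As in [11], let $\omega$ be an independent standard Gaussian vector. Conditionally on the inputs, Hoeffding's lemma gives

$$\mathbf Ee^{\epsilon^\top H\epsilon/4}=\mathbf Ee^{\omega^\top H^{1/2}\epsilon/\sqrt2}\le\mathbf Ee^{\omega^\top H\omega/4}=\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.$$

Hence $Z^2\le\eta/16$ with probability at least $1-e^{-m\eta/128}$.

On this event put $s=\|f_{\mathbf z}-f_\rho\|_{\mathbf x}/\sqrt\eta$ and $t=\sqrt{\tau/\eta}\,\|f_{\mathbf z}\|_K$. Comparing $f_{\mathbf z}$ with $g$ in (1), we find

$$s^2+t^q\le2+\tfrac12(s+t+2).$$

Since $t\le1+t^q$, it follows that $s\le3$ and $t\le9$. So $\|h\|_{\mathbf x}^2+\tau\|h\|_K^2\le116\eta$. Also

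$$(\pi_1(f_{\mathbf z})-f_\rho)^2\le(\min\{2,|h|\}+\sqrt\eta)^2\le8\min\{1,h^2\}+2\eta.$$

The supremum in Lemma 3 is nonnegative, so that lemma bounds the contribution of this event to the expected error by $C\eta$. On the complement the error is at most 4. ■

**Theorem 1.** *There are constants $C_*,C$, depending only on $d$, $r$ and $X$, such that the following holds for every admissible $K$, every $m\ge1$ and every $q\ge1$. If*

$$k=\lfloor(mR_m)^{1/d}\rfloor+1,\qquad\lambda=(C_*R_m)^{1-q/2}\,b_k^{q/2},$$

*then*

$$\sup_{\rho\in\mathcal P_r}\mathbf E\|\pi_1(f_{\mathbf z,q,\lambda})-f_\rho\|_\rho^2\le CR_m.$$

*Proof.* By (6), $R_m<k^d/m\le2^dR_m$. The equality in (5) then forces $\mathcal A(b_k)\le R_m$. By Proposition 1 and Lemma 2, Proposition 2 applies with $\tau=b_k$ and $\eta=C_*R_m$ when $C_*\ge1$ is large. Finally, (6) gives

$$e^{-m\eta/128}\le\exp(-cm^{d/(2r+d)})\le C/m\le CR_m.\qquad■$$

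## 5. The matching lower bound

We construct one distribution on which every regularization parameter fails. A function of small norm will miss an oscillation on the cube $Q=[2,3]^d$. A minimizer of large norm will fit the noise on the grid

$$\Gamma_n=\{0,1/n,\dots,(n-1)/n\}^d.$$

We first show that $b_k$ governs the cost of fitting data on this grid. One case uses the classical cardinal interpolant [3].

**Lemma 4.** *Let $L_2=14dL$ and $n\in\mathbb N$. For real numbers $(v_u)_{u\in\Gamma_n}$ put $U=n^{-d}\sum_uv_u^2$. There is $g\in\mathcal H_K$, depending linearly on $v$, such that*

$$\max_{u\in\Gamma_n}|g(u)-v_u|^2\le e^{-40}U,\qquad\|g\|_{L_2(Q)}^2\le4U,\qquad\|g\|_K^2\le\frac{CU}{b_{L_2n}}.$$

*Proof.* Put $T=7dn$, $k=2LT=L_2n$ and

$$\beta=w(T)+T^{-d}\int_{|\xi|>T}w(|\xi|)\,d\xi.$$

Then $b_k\le a_k+\beta$. Let $\Omega=[-\pi n,\pi n)^d\subset B_{T/2}$ and

$$\Psi(\xi)=(2\pi n)^{-d}\sum_uv_ue^{-i\xi\cdot u}.$$

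This function is $2\pi n\mathbb Z^d$-periodic. It satisfies $\int_\Omega\Psi(\xi)e^{i\xi\cdot u}d\xi=v_u$ and $(2\pi)^d\int_\Omega|\Psi|^2=U$.

Suppose first that $\beta<a_k$. Then $T$ is not regular. The function $F$ with $\hat F=\Psi\mathbf 1_\Omega$ interpolates $v$ and has $\|F\|_2^2=U$. Apply Lemma 1 with $T$ in place of $n$ and take $g=G$. All three bounds follow, since $b_k\le2a_k$.

Suppose next that $\beta\ge a_k$, so that $b_k\le2\beta$. The periodization

$$W(\xi)=\sum_{l\in\mathbb Z^d}w(|\xi+2\pi nl|)$$

is finite almost everywhere, and $W\ge w(T)$. For fixed $\xi$, the cubes $p+\Omega$ with $p\in\xi+2\pi n\mathbb Z^d$ tile $\mathbb R^d$. If $\zeta\in p+\Omega$ and $|\zeta|>T/2$, then $|p|\le2|\zeta|$. Hence

$$(2\pi n)^dW(\xi)\ge\int_{|\zeta|>T/2}w(2|\zeta|)\,d\zeta=2^{-d}\int_{|\zeta|>T}w(|\zeta|)\,d\zeta.$$

Thus $W\ge c\beta$. Define $\hat g=\Psi w/W$. Summing over the translates of $\Omega$ gives $g(u)=v_u$, $\|g\|_2^2\le U$ and

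$$\|g\|_K^2\le\int_\Omega|\Psi|^2/W\le CU/\beta.\qquad■$$

**Definition 3.** A function $h\in\mathcal H_K$ is a *constrained minimizer* for $\mathbf z$ if $\mathcal E_{\mathbf z}(h)\le\mathcal E_{\mathbf z}(g)$ whenever $\|g\|_K\le\|h\|_K$.

Every $f_{\mathbf z,q,\lambda}$ is a constrained minimizer. So is any minimizer of $\mathcal E_{\mathbf z}$ plus a nondecreasing function of the norm.

**Theorem 2.** *There is $c>0$, depending only on $d$, $r$ and $X$, with the following property. For every admissible $K$ and every $m\ge1$ there is $\rho\in\mathcal P_r$ such that, on an event of probability at least $2^{-15}$, all constrained minimizers $h$ satisfy*

$$\|\pi_1(h)-f_\rho\|_\rho^2\ge cR_m.$$

*Proof.* **Step 1: the scales.** We claim that there are $n,j\in\mathbb N$ with $n^d\le m$ and

$$\Lambda:=\min\{n^d/m,\ j^{-2r},\ j^{-2r}b_{L_2n}/a_j\}\ge cR_m. \tag{12}$$

Choose $(j,k)$ for which the minimum in (3) is at least $R_m/2$. If $k\ge L_2$, keep $j$ and take $n=\min\{\lfloor k/L_2\rfloor,\lfloor m^{1/d}\rfloor\}$. Then (12) follows from $b_{L_2n}\ge b_k$ and $R_m\le1$. If $k<L_2$, then $R_m\le2L_2^d/m$, and the choice $n=1$, $j=L_2$ gives $\Lambda\ge L_2^{-2r}/m$.

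**Step 2: the distribution.** Fix a smooth compactly supported function $\chi_0$ that equals one on $Q$ and vanishes on $[0,1]^d$. Let $x^{(1)}$ be the first coordinate of $x$, and put

$$J=2L_1j,\qquad\alpha=c_0j^{-r},\qquad f(x)=\alpha\chi_0(x)\sin(2\pi Jx^{(1)}).$$

We take $c_0$ so small that $\|f\|_{(r)}\le1$. For a constant $0<\delta\le\min\{1/2,c_0^2\}$ to be chosen, put

$$\nu=\delta\Lambda,\qquad\sigma^2=m\nu/n^d,\qquad\varepsilon=\delta\nu/\alpha^2.$$

By (12), $\sigma\le1$ and $\varepsilon\le\delta$.

With probability $\varepsilon$, let $x$ be uniform on $Q$ and $y=f(x)$. With probability $1-\varepsilon$, let $x$ be uniform on $\Gamma_n$ and $y=\pm\sigma$ with an independent fair sign. This defines $\rho\in\mathcal P_r$ with $f_\rho=f$.

**Step 3: functions of small norm.** Put $\kappa^2=\alpha^2/(192C_1a_j)$, and suppose that $\|h\|_K\le\kappa$. By Lemma 2, the polynomial $P=P_jh$ has degree less than $J/2$, and $\|h-P\|_{L_2(Q)}^2\le\alpha^2/192$.

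Each segment crossing $Q$ parallel to the first axis consists of $J$ periods of $f$. On at least half of them $P$ does not change sign. On one third of each such period we have $|f|\ge\alpha/2$ and $Pf\le0$. So these two inequalities hold on a subset of $Q$ of measure at least $1/6$.

By Chebyshev's inequality, $|h-P|>\alpha/4$ on a subset of $Q$ of measure at most $1/12$. Hence $|\pi_1(h)-f|\ge\alpha/4$ on a subset of measure at least $1/12$, and

$$\|\pi_1(h)-f\|_\rho^2\ge\varepsilon\alpha^2/192=\delta\nu/192. \tag{13}$$

**Step 4: the event.** For $u\in\Gamma_n$, let $m_u$ be the number of inputs equal to $u$, and let $v_u$ be the mean of their outputs. Set $v_u=0$ if $m_u=0$. The count $m_u$ is binomial with parameters $m$ and $p=(1-\varepsilon)n^{-d}$, and $mp\ge1/2$.

Take $U$ and $g$ from Lemma 4. Put $p_u=\min\{p,m_u/m\}$ and

$$V=\sum_up_uv_u^2,\qquad\Delta=\sum_u\frac{m_u}m(g(u)-v_u)^2+\frac1m\sum_{i:\,x_i\in Q}(g(x_i)-f(x_i))^2.$$

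When $m_u\ge1$, we have $\mathbf E(v_u^2\mid m_u)=\sigma^2/m_u$ and $\mathbf E(v_u^4\mid m_u)\le3\sigma^4/m_u^2$. The event $1\le m_u\le8mp$ has probability at least $1-e^{-1/2}-1/8>1/4$, and on it $p_u\ge m_u/(8m)$. Thus $\mathbf EV\ge\nu/32$. Minkowski's inequality gives $\mathbf EV^2\le3\nu^2$. By the Paley–Zygmund inequality,

$$\operatorname{Prob}\{V\ge\nu/64\}\ge2^{-14}.$$

Next, $\mathbf E(m_u+1)^{-1}\le1/(mp)$, so $\mathbf EU\le2\sigma^2/(mp)\le4\nu$. Hence

$$\operatorname{Prob}\{U>2^{18}\nu\}\le2^{-16}.$$

Condition on the set of indices with $x_i\in Q$ and on all the other observations. Then $g$ and $U$ are fixed, and the inputs in $Q$ are uniform. The expected proportion of these inputs is $\varepsilon$, so Lemma 4 gives

$$\mathbf E\big[\Delta\mathbf 1_{\{U\le2^{18}\nu\}}\big]\le2^{18}e^{-40}\nu+\varepsilon(2^{21}\nu+2\alpha^2)\le(2^{18}e^{-40}+2^{22}\delta)\nu.$$

For small $\delta$ this is at most $2^{-24}\nu$. Then $\operatorname{Prob}\{U\le2^{18}\nu,\ \Delta>\nu/256\}\le2^{-16}$. Consequently, with probability at least $2^{-15}$,

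$$V\ge\nu/64,\qquad U\le2^{18}\nu,\qquad\Delta\le\nu/256. \tag{14}$$

On this event Lemma 4 and (12) give

$$\|g\|_K^2\le C\delta\Lambda/b_{L_2n}\le C\delta j^{-2r}/a_j.$$

We now fix $\delta$ so small that the right side is also at most $\kappa^2$.

**Step 5: minimizers of large norm.** Assume (14), and let $h$ be a constrained minimizer with $\|h\|_K>\kappa$. Then $\mathcal E_{\mathbf z}(h)\le\mathcal E_{\mathbf z}(g)$. Subtract $m^{-1}\sum_u\sum_{i:\,x_i=u}(y_i-v_u)^2$ from both sides, and drop the terms from $Q$ on the left. This gives

$$\sum_u\frac{m_u}m(h(u)-v_u)^2\le\Delta.$$

Since $|v_u|\le1$, the same bound holds for $\pi_1(h)$. Since $f$ vanishes on $\Gamma_n$,

$$\|\pi_1(h)-f\|_\rho^2\ge\sum_up_u\big(\pi_1(h)(u)\big)^2\ge\frac V2-\Delta\ge\frac\nu{256}.$$

Together with (12) and (13), this proves the theorem. ■

Theorems 1 and 2 establish (4).

## 6. Kernels with the optimal learning rate

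In this section $K$ is a fixed admissible kernel, and constants may depend on it. We call $K$ *optimal at smoothness $r$* if the middle quantity in (4) is $O(m^{-2r/(2r+d)})$. By (4), this does not depend on $q$.

**Corollary 1.** *An admissible kernel is optimal at smoothness $r$ if and only if there is $A\in\mathbb N$ such that*

$$b_{Ak}\le A\,(j/k)^{2r}a_j\qquad\text{for all }1\le j\le k. \tag{15}$$

*Proof.* Condition (15) gives $\mathcal A(b_{Ak})\le Ak^{-2r}$. Take $k=\lceil m^{1/(2r+d)}\rceil$ and use (5) at the index $Ak$.

Conversely, let $R_m=O(m^{-2r/(2r+d)})$. There is $D\ge1$ such that, for every $k$, the choice $m=\lceil Dk^{2r+d}\rceil$ gives $R_m\le k^{-2r}/2$. Choose $A$ with $A^d\ge2D$, and consider the pair $(j,Ak)$ in (3), where $j\le k$. The first two terms of the minimum are at least $k^{-2r}$. So the third is at most $k^{-2r}/2$, which gives (15). ■

**Corollary 2.** *Let $K$ be admissible. Suppose that, for some $p>d$, $D\ge1$ and $t_0>0$,*

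$$t_2^pw(t_2)\le Dt_1^pw(t_1)\qquad(t_0\le t_1\le t_2).$$

*Then $K$ is optimal at every $r\le p/2$. In particular, Gaussians and inverse multiquadrics of any fixed width are optimal at every $r>0$. If $w(t)\asymp(1+t)^{-2s}$ with $s>d/2$, as for Matérn kernels, then*

$$R_m\asymp m^{-2\min\{r,s\}/(2\min\{r,s\}+d)}.$$

*Proof.* Let $\max\{t_0,p\}\le j\le k$. For $t\le j$ we have $(t/k)^{k+d}\le(j/k)^p(t/j)^{j+d}$. For $j<t\le k$ we have $(t/k)^{k+d}w(t)\le D(j/k)^pw(j)$. Also $k^{-d}\int_{|\xi|>k}w\le Cw(k)\le Ca_k$. Hence

$$b_k\le C(j/k)^pa_j.$$

Enlarging $C$ covers the finitely many smaller values of $j$, and (15) follows.

The spectral densities of Gaussians and inverse multiquadrics behave at infinity like $e^{-ct^2}$ and like a power of $t$ times $e^{-ct}$, respectively. So every $p$ is allowed. In the last case $p=2s$ is allowed, and $a_j\ge w(j)$ gives $a_j\asymp b_j\asymp j^{-2s}$. Thus $\mathcal A(b_k)\asymp k^{-2\min\{r,s\}}$, and (5) gives the rate. ■

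The next result shows exactly how much a bound on the spectral decay alone can guarantee. Let $\mathcal K_\gamma$ be the set of admissible kernels with $w(t)\le\exp(-ct^\gamma)$ for some $c>0$ and all large $t$. These kernels are infinitely smooth. They are real analytic for $\gamma=1$ and entire for $\gamma>1$.

**Corollary 3.**

(i) *If $\gamma>1$, every kernel in $\mathcal K_\gamma$ is optimal at every $r>0$.*

(ii) *If $0<\gamma\le1$, every kernel in $\mathcal K_\gamma$ satisfies $R_m=O(\varepsilon_m)$, where*

$$\varepsilon_m=\Big(\frac{(\log m)^{d/\gamma}}m\Big)^{2r/(2r+d/\gamma)}.$$

*There is a kernel in $\mathcal K_\gamma$ with $\limsup_mR_m/\varepsilon_m>0$ for every $r>0$.*

(iii) *There is an infinitely smooth admissible kernel with $\limsup_m(\log m)^{2r}R_m>0$ for every $r>0$.*

*Proof.* Fixing one $t\le1$ with $w(t)>0$ in (2) gives $a_n\ge e^{-Cn\log n}$ for $n\ge2$.

Let $K\in\mathcal K_\gamma$. If $\gamma>1$, split the supremum defining $a_k$ at $t=k^\theta$, where $1/\gamma<\theta<1$. If $\gamma\le1$, split it at $t=k/2$. Use the boundedness of $t^dw(t)$ below this point, and the decay of $w$ above it and in the tail integral. For large $k$ we obtain

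$$b_k\le e^{-ck\log k}\quad(\gamma>1),\qquad b_k\le e^{-ck^\gamma}\quad(\gamma\le1).$$

Take $k=An$ in the first case and $k=\lceil A(n\log n)^{1/\gamma}\rceil$ in the second, where $A$ is a large integer. Then $b_k\le n^{-2r}a_n$, so $\mathcal A(b_k)\le n^{-2r}$. By (5), $R_m\le\max\{k^d/m,n^{-2r}\}$. Optimizing over $n$ proves (i) and the upper bound in (ii).

For the examples, take integers $j_i\le T_i$ with $j_1\ge3$ and $j_{i+1}\ge T_i^2$, and put

$$w=\sum_{i\ge1}\omega_i\mathbf 1_{(0,T_i]},\qquad\omega_i=j_i^{-j_i/2}.$$

Then $w\le1$, and $w(t)\le2\omega_i$ for $t>T_{i-1}$. For $t\le T_{i-1}$ we have $(t/j_i)^{j_i}\le\omega_i$. Hence $a_{j_i}\le2\omega_i$ for $i\ge2$, while $b_{T_i}\ge w(T_i)\ge\omega_i$. The pair $(j_i,T_i)$ in (3) gives

$$R_{m_i}\ge\tfrac12j_i^{-2r},\qquad m_i=\lfloor T_i^dj_i^{2r}\rfloor.$$

For (ii), take $T_i=\lfloor(j_i\log j_i)^{1/\gamma}\rfloor$. Then $w(t)\le2e^{-t^\gamma/2}$ and $j_i^{-2r}\asymp\varepsilon_{m_i}$. For (iii), take $T_i=2^{j_i}$. Then $w$ decays faster than every power of $t$, and $\log m_i\asymp j_i$. In both cases $w$ defines an admissible kernel. ■

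**Remark 1.** Suppose that $K$ is optimal at some $r'>r$. Then, for every $q\ge1$, the rate $m^{-2r/(2r+d)}$ is attained on the whole Hölder ball $\|f_\rho\|_{C^r}\le1$, without the $H^r$ condition.

Indeed, the dyadic frequency blocks of $\chi f_\rho$ have $L_2$ and $L_\infty$ norms $O(2^{-lr})$. By Bernstein's inequality, $F=S_k(\chi f_\rho)$ satisfies $\|F\|_{(r')}\le Ck^{r'-r}$. Also $\|f_\rho-F\|_{C(X)}\le Ck^{-r}$. Proposition 1 and (15), both at smoothness $r'$, give $g$ with

$$\|f_\rho-g\|_{C(X)}^2+b_{Ak}\|g\|_K^2\le Ck^{-2r}.$$

Now apply Lemma 2 and Proposition 2 with $\tau=b_{Ak}$ and $k=\lceil m^{1/(2r+d)}\rceil$.

## 7. Conclusions

For radial kernels with nonincreasing spectral density, formula (3) gives the order of the best worst-case error of the clipped regularized algorithm on $\mathcal P_r$, at every sample size. It requires no eigenvalue asymptotics such as those of Widom [25], and its constants are uniform in the kernel. Every index $q\ge1$ attains this order. No nondecreasing penalty of the norm and no rule for selecting its parameter, including structural risk minimization over balls [22], improves on it. The choice of kernel does matter, and condition (15) says exactly when it costs nothing.

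The upper bound uses clipping and bounded outputs. The lower bound is a worst-case statement: its marginal has atoms and depends on $m$. For a fixed regular marginal, some kernels may converge faster than $R_m$.
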